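# A SHORT PROOF OF THE REGRET BOUND FOR FEDERATED BAYESIAN OPTIMIZATION WITH SECURE DISTRIBUTED GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the federated Bayesian optimization algorithm FBO-FedGP, a coin decides whether each query is chosen by a local or a global sparse Gaussian process. The main theorem about the algorithm bounds its cumulative regret by $\mathcal O(\sqrt{T\beta_T\Gamma_T}+T\sqrt{\beta_T}\,\widehat\Delta)$. We give a short, self-contained proof. One Gram–Schmidt orthogonalization yields both the confidence intervals and the variance estimate that the original proof quotes from the literature. A deterministic averaging argument replaces its separate regret bounds for each model and its concavity assumption. The bound holds for every mixing schedule and, on the confidence event, for every outcome of the coins. We also prove the theorem's convergence claim under two conditions that the original leaves unstated, and show that neither can be omitted.

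## 1 INTRODUCTION

Bayesian optimization searches for the maximum of an unknown function by fitting a Gaussian process (GP) to noisy evaluations. In its federated form, the evaluations belong to $M$ clients who will not pool them. The FBO-FedGP algorithm of Anonymous (n.d.), which we call the *source paper*, gives each client a local sparse GP and builds a global one from encrypted summaries. Its main theorem (Theorem 3 there, restated as Theorem 10) is

$$R_T=\mathcal O\Big(\sqrt{T\beta_T\Gamma_T}+T\sqrt{\beta_T}\,\widehat\Delta\Big),\qquad \Gamma_T=\gamma^{\rm g}_{\mathbb E[T_{\rm g}]}+\sum_{i=1}^M\gamma^{(i)}_{\mathbb E[T_\ell^{(i)}]}. \tag{1}$$

Here $\beta_T$ is the exploration parameter and $\widehat\Delta$ is the sparse approximation error. The quantity $\Gamma_T$ adds the information gains of the models, each at its expected number of uses.

The original proof quotes a self-normalized confidence bound and an information-gain bound, and derives a regret bound for a single sparse model. It applies this to $M+1$ subsequences, averages each over the coins using a concavity assumption, and recombines the results.

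Our proof represents observations by vectors, so that posterior standard deviations become distances. Call a set of rounds a *chain* if each of its queries was chosen using all its earlier observations. The total variance along a chain is controlled by a Gram determinant. Since subsets of chains are chains, it can be compared with the information gain at *any* sample size. Choosing that size gives (1).

### RELATION TO PRIOR WORK

The algorithm and the bound (1) are due to the source paper, whose proof is the only one we know. Optimism combined with a log-determinant comes from Dani et al. (2008) and Srinivas et al. (2010). Cai et al. (2021) and Flynn & Reeb (2025) apply the determinant estimate to subsets of rounds, and Dubey & Pentland (2020) group agents that share observations. Our averaging step is the familiar reason why information gain per sample decreases.

The confidence radius in Lemma 2 is that of Flynn & Reeb (2025), who refine Abbasi-Yadkori (2012) and Chowdhury & Gopalan (2017). Our product of likelihood ratios is their Gaussian mixture, taken one observation at a time; see also Neiswanger & Ramdas (2021). The geometry is the classical hypercircle argument (Golomb & Weinberger, 1959), with noise treated as extra orthogonal coordinates (see Kanagawa et al., 2018). The equality in (9) is equivalent to the identity of Zhdanov & Kalnishkan (2011). Chen et al. (2026) give a related route to concentration through online regression. We claim none of these ideas, only the shorter proof built from them.

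The contributions are the following.

- We prove (1), with explicit constants, without quoting any concentration, information-gain or regret theorem (Thm. 4, App. A).
- We remove the concavity assumption and all conditions on the mixing schedule. The bound applies to the realized regret, whereas the original argument ends with an average over the coins.
- We supply the conditions missing from the convergence claim, with counterexamples (App. A.4).

## 2 GAUSSIAN PROCESSES AS PROJECTIONS

Let $k$ be a kernel on $\mathcal X$ with $k(x,x)\le\kappa^2$ and reproducing kernel Hilbert space $\mathcal H_k$. Write $k_x=k(\cdot,x)$, and let $\lambda>0$ be the noise variance used by the GP. Given observations $(x_s,y_s)$ indexed by a finite set $D$ of integers, the exact posterior is

$$\mu_D(x)=c^\top y_D,\qquad \sigma_D^2(x)=k(x,x)-c^\top k_D(x),\qquad c=(K_D+\lambda I)^{-1}k_D(x),$$

where $K_D=(k(x_s,x_{s'}))_{s,s'\in D}$ and $k_D(x)=(k(x_s,x))_{s\in D}$. The information gain $\gamma_n$ is the supremum of $\frac12\log\det(I+K_D/\lambda)$ over lists of $n$ points. We set $\gamma_0=0$ and interpolate linearly between integers.

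Enlarge $\mathcal H_k$ by orthonormal vectors $e_s$ orthogonal to it, and put

$$v_s=k_{x_s}+\sqrt\lambda\,e_s .$$

The Gram matrix of $(v_s)_{s\in D}$ is $K_D+\lambda I$. If $P_D$ projects onto the orthogonal complement of these vectors, the normal equations give

$$P_Dk_x=k_x-\sum_{s\in D}c_sv_s,\qquad \|P_Dk_x\|=\sigma_D(x). \tag{2}$$

Thus $\sigma_D(x)$ is the distance from $k_x$ to their span. It is at most $\kappa$, and enlarging $D$ cannot increase it.

Write $D_{<s}$ for the elements of $D$ below $s$. Gram–Schmidt turns $(v_s)_{s\in D}$ into the orthogonal vectors

$$g_s=P_{D_{<s}}k_{x_s}+\sqrt\lambda\,e_s,\qquad \|g_s\|^2=\lambda+\sigma^2_{D_{<s}}(x_s). \tag{3}$$

It preserves the Gram determinant, so

$$\sum_{s\in D}\log\big(1+\sigma^2_{D_{<s}}(x_s)/\lambda\big)=\log\det(I+K_D/\lambda)\le2\gamma_{|D|}. \tag{4}$$

The equality also shows that $\gamma$ is nondecreasing.

## 3 PROBLEM FORMULATION

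Let $f$ attain its maximum over a compact set $\mathcal X\subset\mathbb R^d$ at $x^\star$. As in the source paper's analysis, a round is one evaluation $y_t=f(x_t)+\epsilon_t$ by one client. The clients' $n_0$ initial observations receive the indices $1-n_0,\dots,0$. The cumulative and simple regrets are

$$R_T=\sum_{t=1}^T\big(f(x^\star)-f(x_t)\big),\qquad r_T=\min_{1\le t\le T}\big(f(x^\star)-f(x_t)\big)\le R_T/T .$$

Let $\mathcal F_t$ be the history just before $y_t$ is revealed, including the acting client, its coin and $x_t$.

## 4 THE FBO-FEDGP FRAMEWORK

### 4.1 THE OPTIMIZATION LOOP

Model $0$ is global and is fitted to all earlier observations. For $1\le i\le M$, model $i$ is fitted to the earlier observations of client $i$. The acting client uses its own model with probability $p_t^{(i)}\in[0,1]$, and model $0$ otherwise. It queries

$$x_t\in\arg\max_x\ \widehat\mu_t(x)+\sqrt{\beta_t}\,\widehat\sigma_t(x),$$

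where $(\widehat\mu_t,\widehat\sigma_t)$ is the sparse posterior of the chosen model.

Let $D_t$ index that model's data. Write $\mu_t=\mu_{D_t}$, $\sigma_t=\sigma_{D_t}$ and $w_t=\sigma_t(x_t)$. The confidence events are

$$\mathcal E_t=\big\{|f(x)-\mu_t(x)|\le\sqrt{\beta_t}\,\sigma_t(x)\text{ for all }x\big\},\qquad \mathcal E=\bigcap_{t\ge1}\mathcal E_t .$$

Let $T_j$ count the uses of model $j$ in rounds $1,\dots,T$, and put $m_j=\mathbb E[T_j]$. The models share their kernel and domain, so $\Gamma_T=\sum_{j=0}^M\gamma_{m_j}$. Model-specific gains are covered in App. A.4.

### 4.2 CONVERGENCE ANALYSIS

**Assumption 1** (Regularity).

(i) $\|f\|_{\mathcal H_k}\le B$, and for some $\sigma>0$ we have $\mathbb E[e^{z\epsilon_t}\mid\mathcal F_t]\le e^{z^2\sigma^2/2}$ for all $t$ and all real $z$.

(ii) The sequence $\beta_t$ is positive and nondecreasing.

(iii) $|\widehat\mu_t(x)-\mu_t(x)|+|\widehat\sigma_t(x)-\sigma_t(x)|\le\widehat\Delta$ for all $t\ge1$ and all $x$.

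The source paper also assumes that encrypted aggregation is exact. This serves only to make (iii) apply to the posterior actually used. We drop its remaining assumption, that the information gain is concave. Any concave extension of $\gamma$ from the integers dominates the linear one, so our interpolation does not weaken (1).

The source paper takes $\beta_t$ to be a schedule with $\mathbb P(\mathcal E)\ge1-\delta$. The first lemma shows that such schedules exist.

**Lemma 2** (Confidence). *If $u>0$ and $\beta_t\ge B^2+\frac{2\sigma^2}{\lambda}(\gamma_{n_0+t-1}+u)$, then $\mathbb P(\mathcal E_t^c)\le(M+1)e^{-u}$. In particular, $\mathbb P(\mathcal E^c)\le\sum_t\mathbb P(\mathcal E_t^c)\le\delta$ for*

$$\beta_t=B^2+\frac{2\sigma^2}{\lambda}\Big(\gamma_{n_0+t-1}+\log\frac{(M+1)\,t(t+1)}{\delta}\Big). \tag{5}$$

A finite set $J$ of rounds is a **chain** if $J_{<t}\subseteq D_t$ for every $t\in J$. The rounds that use a given model form a chain, and so do the rounds of a given client. Put $C=2(\lambda+\kappa^2)$.

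**Lemma 3** (Variance Along a Chain). *For every chain $J$ and every real $a>0$,*

$$\sum_{t\in J}w_t^2\le C\Big(1+\frac{|J|}{a}\Big)\gamma_a .$$

**Theorem 4** (Regret of FBO-FedGP). *Let Assumption 1 hold, let the mixing schedule be arbitrary, and put $\eta_T=(1+\sqrt{\beta_T})\widehat\Delta$.*

*(a) On $\mathcal E$, for every $T$ and every outcome of the coins,*

$$R_T\le\sqrt{8C(M+1)\,T\beta_T\Gamma_T}+2T\eta_T . \tag{6}$$

*(b) In expectation the factor $M+1$ disappears:*

$$\mathbb E[R_T\mathbf 1_{\mathcal E}]\le\sqrt{8C\,T\beta_T\Gamma_T}+2T\eta_T . \tag{7}$$

*(c) If $\widehat\Delta=o(1/\sqrt{\beta_T})$ and $\beta_T\Gamma_T=o(T)$, then $R_T/T\to0$ and $r_T\to0$ on $\mathcal E$. Both tend to zero in probability if also $\sum_{t\le T}\mathbb P(\mathcal E_t^c)=o(T)$, as holds for (5).*

Since $\beta_T\ge\beta_1>0$, we have $\eta_T=\mathcal O(\sqrt{\beta_T}\,\widehat\Delta)$. Hence (a) is the bound (1), with probability at least $1-\delta$, for every schedule the source paper allows. In (c) the support set, and hence $\widehat\Delta$, may depend on the horizon. All proofs are in Appendix A.

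## 5 DISCUSSION

### 5.1 COMPARISON WITH EXISTING PROOFS

The table compares our argument with the original one, completed by the results it quotes.

| Task | Existing route | This paper |
|---|---|---|
| Confidence | Multivariate Gaussian mixture and Ville's inequality, with a truncation limit (Whitehouse et al., 2023) or operator identities (Flynn & Reeb, 2025) | Pythagoras, a scalar Gaussian convolution and Markov's inequality |
| Variance sum | Separate information-gain argument | The same Gram–Schmidt vectors |
| Sparse error | Transfer the interval to the sparse posterior, then transfer the variances back | One line, with the exact posterior |
| Mixing | $M+1$ regret bounds, concavity of $n\mapsto\sqrt{n\gamma_n}$, Jensen's inequality and regrouping | One choice of $a$ in Lemma 3 |

Using Markov's inequality costs the term $\log t(t+1)$ in (5). This does not change the order of $\beta_t$, because repeating one point gives $\gamma_n\ge\frac12\log(1+nk(x,x)/\lambda)$. Theorem 4 also applies to any smaller valid schedule.

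### 5.2 THE CONVERGENCE CLAIM

The printed theorem mentions only the first of the three conditions in (c). Step 5 of its proof uses $\beta_T\Gamma_T=o(T)$, and the proof does not treat the complement of $\mathcal E$. Appendix A.4 shows that the claim is false if either added condition is deleted. It also verifies both for the standard schedules with the squared exponential kernel, which is the kernel of the original analysis.

The original proof asserts in passing that one can take $\beta_T=\mathcal O(\log T)$. This is not part of the theorem, and we neither use nor claim it.

## 6 CONCLUSION

The regret bound for FBO-FedGP needs two facts about the protocol: each query nearly maximizes an exact upper confidence bound, and each model retains the observations it requested. Orthogonal projection and averaging turn these facts into (1), whatever the mixing schedule.

## REFERENCES

Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.

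Anonymous. Federated Bayesian optimization based on secure distributed Gaussian processes. Manuscript, n.d.

X. Cai, S. Gomes and J. Scarlett. Lenient regret and good-action identification in Gaussian process bandits. *ICML*, 2021. arXiv:2102.05793.

F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. *ICML*, 2017. arXiv:1704.00445.

V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

A. Dubey and A. Pentland. Kernel methods for cooperative multi-agent contextual bandits. *ICML*, 2020.

H. Flynn and D. Reeb. Tighter confidence bounds for sequential kernel regression. *AISTATS*, 2025. arXiv:2403.12732.

M. Golomb and H. Weinberger. Optimal approximation and error bounds. In *On Numerical Approximation*, 1959.

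M. Kanagawa, P. Hennig, D. Sejdinovic and B. Sriperumbudur. Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582, 2018.

W. Neiswanger and A. Ramdas. Uncertainty quantification using martingales for misspecified Gaussian processes. *ALT*, 2021. arXiv:2006.07368.

N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010. arXiv:0912.3995.

J. Whitehouse, Z. S. Wu and A. Ramdas. On the sublinear regret of GP-UCB. *NeurIPS*, 2023. arXiv:2307.07539.

F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. arXiv:1112.1390, 2011.

## A CONVERGENCE PROOFS

### A.1 CONFIDENCE EVENT

*Proof of Lemma 2.* Fix one of the $M+1$ models, and let $D$ index its data before round $t$, so that $|D|\le n_0+t-1$. By a union bound, it suffices to show that its confidence interval fails with probability at most $e^{-u}$.

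**Step 1 (Pythagoras).** Put $F=f+\lambda^{-1/2}\sum_{s\in D}\epsilon_se_s$. Then $\langle F,k_x\rangle=f(x)$, and $\langle F,v_s\rangle=y_s$ for $s\in D$. By (2), for every $x$,

$$|f(x)-\mu_D(x)|=|\langle F,P_Dk_x\rangle|\le\|P_DF\|\,\sigma_D(x). \tag{8}$$

For $s\in D$ set $b_s=\mu_{D_{<s}}(x_s)-f(x_s)$ and $h_s=1+\sigma^2_{D_{<s}}(x_s)/\lambda$. By (2) and (3), $\langle F,g_s\rangle=\epsilon_s-b_s$ and $\|g_s\|^2=\lambda h_s$. Removing the components of $F$ along the $g_s$ and then using (4) gives

$$\|P_DF\|^2=\|f\|^2+\frac1\lambda\sum_{s\in D}\Big(\epsilon_s^2-\frac{(\epsilon_s-b_s)^2}{h_s}\Big)\le B^2+\frac{2\sigma^2}{\lambda}\Big(\gamma_{|D|}+\log\prod_{s\in D}L_s\Big), \tag{9}$$

where

$$L_s=h_s^{-1/2}\exp\Big(\frac{\epsilon_s^2}{2\sigma^2}-\frac{(\epsilon_s-b_s)^2}{2\sigma^2h_s}\Big).$$

**Step 2 (Markov's Inequality).** The factor $L_s$ is the ratio of the densities of $\mathcal N(b_s,\sigma^2h_s)$ and $\mathcal N(0,\sigma^2)$ at $\epsilon_s$. The first law is the second convolved with the law of $Z\sim\mathcal N(b_s,\sigma^2(h_s-1))$. Therefore

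$$L_s=\mathbb E_Z\exp\Big(\frac{Z\epsilon_s}{\sigma^2}-\frac{Z^2}{2\sigma^2}\Big).$$

Set $L_s=1$ for $s\notin D$. The event $\{s\in D\}$ and the numbers $b_s,h_s$ are determined by $\mathcal F_s$. Exchanging expectations and applying Assumption 1(i) with $z=Z/\sigma^2$ gives $\mathbb E[L_s\mid\mathcal F_s]\le1$.

Hence $\mathbb E\prod_{s<t}L_s\le1$, and the product exceeds $e^u$ with probability at most $e^{-u}$. Outside that event, (9) gives $\|P_DF\|^2\le\beta_t$, and (8) finishes the proof. $\square$

### A.2 VARIANCE ALONG A CHAIN

*Proof of Lemma 3.* Let $n=|J|\ge1$ and $S=\sum_{t\in J}w_t^2$.

**Step 1 (The Whole Chain).** The inequality $z\le(1+z)\log(1+z)$ for $z\ge0$ gives $w_t^2\le(\lambda+\kappa^2)\log(1+w_t^2/\lambda)$. Since $J_{<t}\subseteq D_t$, we have $w_t\le\sigma_{J_{<t}}(x_t)$. So (4) yields $S\le C\gamma_n$, which settles the case $a\ge n$.

**Step 2 (Its Largest Terms).** The $q$ rounds of $J$ with the largest $w_t$ form a chain and carry at least the fraction $q/n$ of $S$. Step 1 holds on every sample path, so it applies to this chain:

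$$\frac qn\,S\le C\gamma_q\qquad(q=0,1,\dots,n).$$

Both sides are linear between consecutive integers. We may therefore take $q=a$ for any real $a\in(0,n]$, which gives $S\le C(n/a)\gamma_a$. $\square$

### A.3 MAIN THEOREM

*Proof of Theorem 4.*

**Step 1 (Optimism).** For $t\le T$, the function $U_t=\mu_t+\sqrt{\beta_t}\,\sigma_t$ is uniformly within $\eta_T$ of the function that $x_t$ maximizes. So on $\mathcal E_t$,

$$f(x^\star)\le U_t(x^\star)\le U_t(x_t)+2\eta_T\le f(x_t)+2\sqrt{\beta_T}\,w_t+2\eta_T .$$

No round costs more than $2\kappa B$, since $|f|\le\kappa B$. Let $N_T$ count the rounds $t\le T$ in which $\mathcal E_t$ fails, and put $W=\sum_{t=1}^Tw_t^2$. By Cauchy–Schwarz,

$$R_T\le2\sqrt{T\beta_TW}+2T\eta_T+2\kappa BN_T, \tag{10}$$

and $N_T=0$ on $\mathcal E$.

**Step 2 (Choice of Sample Size).** The models partition the rounds into $M+1$ chains. For any positive $a_0,\dots,a_M$, Lemma 3 gives

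$$W\le C\sum_{j=0}^M\Big(1+\frac{T_j}{a_j}\Big)\gamma_{a_j}. \tag{11}$$

For (a), take every $a_j$ equal to $m=\max_jm_j$. Since $\sum_jT_j=\sum_jm_j=T$, we have $m\ge T/(M+1)$, and

$$W\le C\,(M+1+T/m)\,\gamma_m\le2C(M+1)\Gamma_T. \tag{12}$$

For (b), take $a_j=m_j$, omitting any model with $m_j=0$, which is almost surely unused. Then $(\mathbb E\sqrt W)^2\le\mathbb EW\le2C\Gamma_T$. Substituting these two estimates into (10) proves (6) and (7).

**Step 3 (Convergence).** Under the first two conditions of (c), the bounds (10) and (12) give

$$0\le r_T\le R_T/T\le o(1)+2\kappa BN_T/T,$$

where the $o(1)$ is deterministic. The last term vanishes on $\mathcal E$. Under the third condition its expectation tends to zero, so it tends to zero in probability. $\square$

### A.4 COROLLARIES AND COUNTEREXAMPLES

**A pathwise constant independent of $M$.** Suppose the clients act in a fixed order, as in the source paper's Algorithm 2, and every $p_t^{(i)}$ is at least $p>0$. Such a $p$ exists for the schedules of its Theorem 10, which are positive and tend to $1$. The rounds of client $i$, local and global together, form a chain of size at most $m_i/p$. Lemma 3 with $a=m_i$ gives $W\le2C\Gamma_T/p$. Thus (6) holds with $1/p$ in place of $M+1$.

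**Model-specific gains.** The proofs of (10) and (11) never compare two models. Suppose model $j$ has its own kernel, satisfying the same bounds, with gain $\gamma^{(j)}$. Then (11) holds with $\gamma^{(j)}_{a_j}$, and (7) holds with $\Gamma_T=\sum_j\gamma^{(j)}_{m_j}$. Convergence in probability follows by taking expectations in (10).

For independent coins and a fixed client order, $T_j=\mathcal O(m_j)$ almost surely. This is the strong law if $m_j\to\infty$, and Borel–Cantelli otherwise. Taking $a_j=m_j$ then gives (1) almost surely on $\mathcal E$, with a path-dependent constant.

**Standard schedules and kernels.** Assume $f\neq0$, since otherwise there is no regret. The third condition of (c) holds for (5), and whenever $\mathbb P(\mathcal E^c)\le\delta_T\to0$. It also holds, with $\delta$ fixed, for the customary schedule

$$\sqrt{\beta_t}=B+\sigma\sqrt{2\big(\gamma_{n_0+t-1}+\log((M+1)/\delta)\big)/\lambda}.$$

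Indeed, after squaring, the cross term allows $u=(B/\sigma)\sqrt{2\lambda\gamma_{n_0+t-1}}\to\infty$ in Lemma 2.

Both schedules have $\beta_T=\mathcal O(\gamma_T)$, and $\Gamma_T\le(M+1)\gamma_T$. So the second condition holds when $\gamma_T=o(\sqrt T)$. This covers the linear and squared exponential kernels, whose gains are $\mathcal O(d\log T)$ and $\mathcal O((\log T)^{d+1})$ respectively (Srinivas et al., 2010, Theorem 5). For a schedule with $\beta_T=\mathcal O(\log T)$, the second condition needs only $\gamma_T=o(T/\log T)$.

**Neither added condition can be omitted.** Take $M=1$, $n_0=0$, $\lambda=1$, $\mathcal X=\{0,1\}$ and $k(x,x')=xx'$. The local and global models coincide, and the support set $\{1\}$ gives $\widehat\Delta=0$. The gain $\gamma_n=\frac12\log(1+n)$ is concave. The acquisition value at $0$ is always $0$, and queries there leave the posterior unchanged. After $n$ queries at $1$, the posterior variance there is $1/(n+1)$.

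1. Let $f(x)=-x$ and $\beta_t=t$, with no noise. The posterior error at $1$ is $1/(n+1)$, so $\mathcal E$ holds surely. Since $n\le t-1$, the acquisition value at $1$ is $-n/(n+1)+\sqrt{t/(n+1)}>0$. Hence $R_T=T$ and $r_T=1$. Of the three conditions in (c), only $\beta_T\Gamma_T=o(T)$ fails.

2. Let $f(x)=x$ and $\beta_t=\beta\ge1$, with $\epsilon_1\sim\mathcal N(0,1)$ and no later noise. The first query is $1$, and $\mathcal E$ holds whenever $|1-\epsilon_1|\le\sqrt{2\beta}$. This has probability at least $1-\delta$ for large $\beta$. However, $1+\epsilon_1<-\sqrt{2\beta}$ with positive probability. Every later query is then $0$, so $R_T=T-1$. Only the third condition in (c) fails.
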